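# How Many Masters Are Needed When a Game Has Infinitely Many?

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Ott, Sharma and Stephan proved that two selected masters, but not one, suffice to learn in the limit a winning strategy for every computable game tree with infinitely many computable winning strategies. We determine how far this result can be improved. For the same class of trees, learning without mind changes takes exactly three masters. Learning programs for $k\ge1$ distinct masters among those watched takes exactly $k+2$ masters in the limit, and exactly $k+3$ without mind changes. With one master fewer, a learner with private coins cannot guarantee any positive probability of success. This remains true on binary trees, if convergence in the limit need only be semantic, and if zero mind changes are relaxed to a computable bound.

We also consider general one-player games with infinitely many computable winning plays, where the masters may be chosen knowing the description of the game. Two masters still suffice for learning in the limit when the winning condition is $\Sigma_3$. For $\Pi_3$ conditions, three are necessary and sufficient.

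## 1 Introduction

A student who cannot work out from the rules how to win a game may still learn it from good players. If a teacher can choose these players, how many must be shown? The answer may depend on whether the student has to imitate them or merely to win, and on whether the first attempt has to be right.

Case, Ott, Sharma and Stephan [3] studied such questions in the branch learning model of Kummer and Ott [10]. A game is a computable tree, and a *master* is an infinite computable branch. They showed that $m+1$ selected masters are more useful than $m$, and that winning can be easier than copying a master. Their Theorem 3.9 concerns the natural class *TreeInf* of computable trees with infinitely many masters: a winning strategy can be learned in the limit from two selected masters, but not from one.

The positive half of that theorem leaves room for improvement. Its learner changes its mind, need not copy either master, and is stated only for computable trees. The following table gives the number of selected masters needed to remove each limitation. All games in it have infinitely many masters.

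| Task | Games | In the limit | No mind change |
|---|---|---|---|
| win | *TreeInf* | 2 (from [3]) | 3 |
| copy $k\ge1$ masters | *TreeInf* | $k+2$ | $k+3$ |
| win | $\Sigma_3$ | 2 | 3 |
| win | $\Pi_3$ | 3 | 3 or 4 |
| win | arithmetical | 3 | 4 |

The upper bounds (Theorem 2.3) are short extensions of the argument in [3]. The main result is the lower bound in Theorem 3.4. Given a learner, it constructs one computable binary tree with an ordering of its masters. A master can be learned with more than small probability only if two *later* masters are shown. To make the first conjecture right, three later masters are needed. All lower bounds for *TreeInf* follow, also for teams and probabilistic learners. Section 4 treats the last two rows.

The hierarchy for selected masters in [3] rests on a team learning result from [2]. Its trees have finitely many masters, so it gives no bounds for *TreeInf*. Also close to our subject is learning aided by a selected context [1], where a second function from the class accompanies the target. There the learner receives no tree, and the class need not consist of the masters of a computable tree. Meeting this last requirement is the main difficulty here, and we claim no novelty for defeating one context on an unrestricted class of functions. Higuchi and Kihara [7] study learning a branch of one tree from a single branch of another. Pitt [13] relates probabilistic learners to teams. We argue directly with probabilities, since a learner may spread its success over infinitely many correct answers.

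### 1.1 The Games

A one-player *game* is a set $G\subseteq\omega^\omega$ of winning plays, presented by a finite description. Its *masters* are its computable elements.

A computable tree presents the set of its infinite branches and is described by a program for its characteristic function. The $\Sigma_3$ game with description $w$ is
$$\{f:(\exists q)(\forall x)(\exists t)\ \langle q,x,f[t]\rangle\in W_w\},$$
and the $\Pi_3$ game with description $w$ is its complement. An *arithmetical* game is described by a formula of arithmetic with a free function variable.

Trees express safety conditions. One-player Büchi, parity and Muller conditions, for a computable finite colouring of the positions, are all $\Sigma_3$.

### 1.2 The Power of Watching Later Masters

The place where two masters part is a number, and the teacher can make this number large. A sufficiently large number allows a function to be identified in the limit, as in the theorem of Freivalds and Wiehagen [6]. A second, much larger number tells the learner when to stop revising. This explains the two or three extra masters in the table.

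The same observation is an obstacle to lower bounds. If a master $u$ is a limit of other masters, then $u$ can be copied with the help of just one companion that stays close to it for long enough. We therefore cannot diagonalize all over the tree, since the attempts might accumulate at a master that helps the learner.

Instead, the construction of the $i$-th master diagonalizes only at nodes requested by the construction of the later ones. While it waits for an error of the learner, it runs a substitute construction which assumes that no error will come. Abandoned substitutes accumulate only at branches that are present anyway. Waiting for errors is familiar from [4] and [3, Theorem 2.4], and substitutes play the role of $\Sigma_2$ outcomes in a priority argument.

## 2 Learning from Two or Three Extra Masters

We use standard notation from computability theory [11]. We write $f[n]$ for the prefix of $f$ of length $n$, $\preceq$ for the prefix relation, and $[S]$ for the set of infinite branches of a tree $S$. A program $p$ *contradicts* a string or partial function $\sigma$ if $\varphi_p(x)\downarrow\ne\sigma(x)$ for some $x$ in the domain of $\sigma$.

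A learner for $m$ masters receives a description $w$ and masters $u_1,\dots,u_m$. Its $n$-th output, computed from $w,u_1[n],\dots,u_m[n]$, is a program (a *conjecture*) or the symbol "?". It **Bc**-learns $f$ if almost all outputs are programs for $f$. It learns $f$ *in the limit* if the outputs converge to one such program. With at most $c$ mind changes, it makes at most $c+1$ distinct conjectures. A probabilistic learner also uses fair coins, which are tossed after the masters have been selected.

**Definition 2.1** A learner solves the task **Win** if it learns some master of the game. For $k\ge1$, a learner for $\mathbf{Copy}_k$ has $k$ output components. It solves this task if $u_1,\dots,u_k$ are pairwise distinct and the $j$-th component learns $u_j$, for each $j\le k$. We also write $\mathbf{Copy}_0$ for **Win**.

We say that $m$ masters *suffice* for a task on a class of games if there is one learner such that, for every description of a game in the class, the learner solves the task on some $m$-tuple of masters.

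In [3] one tuple must serve all programs for a given tree. Our lower bounds defeat every tuple on a single description, so they hold under both conventions. The tuples in our upper bounds are independent of the description, except in the case of **Win** on $\Sigma_3$ games.

For distinct functions $u,v$, let $\Delta(u,v)=n+u(n)+v(n)$, where $n$ is the first place at which they differ. This quantity comes from [3, Theorem 3.9].

**Lemma 2.2** *Let $X\subseteq\omega^\omega$ be infinite, $y_0\in\omega$ and $F:\omega\to\omega$. There are distinct $u,v,v'\in X$ with $\Delta(u,v)\ge y_0$ and $\Delta(v,v')\ge F(\Delta(u,v))$.*

**Proof.** Consider the tree of prefixes of members of $X$. If some node has infinitely many immediate successors, choose $u$, $v$ and $v'$, in this order, through different and sufficiently large successors.

Otherwise, by König's Lemma, there is an $h$ such that every prefix of $h$ extends to infinitely many members of $X$. Choose $u\in X\setminus\{h\}$ with $u[y_0]=h[y_0]$, and let $y=\Delta(u,h)$. Then choose distinct $v,v'\in X$ that agree with $h$ on the first $\max(y+1,F(y))$ places. □

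**Theorem 2.3** *Consider games with infinitely many masters.*

(a) *For **Win** on computable trees or on $\Sigma_3$ games, two masters suffice in the limit and three suffice without mind changes.*

(b) *For $\mathbf{Copy}_k$ with $k\ge1$, on arbitrary games, $k+2$ masters suffice in the limit and $k+3$ suffice without mind changes.*

**Proof.** Suppose that the learner can decide a relation $R(p,x,t)$ and seeks the least $p^*$ with $(\forall x)(\exists t)R(p^*,x,t)$, which is known to exist. Choose $y_0$ such that every $p<p^*$ fails this condition at some $x<y_0$. Let $p(y,z)$ be the least $p\le z$ with
$$(\forall x<y)(\exists t\le z)\,R(p,x,t),$$
or $0$ if there is none. For each $y\ge y_0$ there is an $F(y)$ such that $p(y,z)=p^*$ for all $z\ge F(y)$.

Select masters $u,v,v'$ by Lemma 2.2. From $u,v$ the learner obtains $y=\Delta(u,v)$, and then $p(y,0),p(y,1),\dots$ converges to $p^*$. With $v'$ as well, it outputs only $p(y,\Delta(v,v'))=p^*$.

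For a tree $T$, let $R(p,x,t)$ say that $\varphi_p[x]$ is computed within $t$ steps and lies in $T$. For a $\Sigma_3$ game, read $p$ as a pair $\langle p',q\rangle$. Let $R$ say that, within $t$ steps, $\varphi_{p'}(x)$ converges and some triple $\langle q,x,\varphi_{p'}[t']\rangle$ is found in $W_w$. The learner outputs $p'$. This proves (a).

For (b), take any $k$ distinct masters $u_1,\dots,u_k$, and let $R_j(p,x,t)$ say that $\varphi_{p,t}(x)\downarrow=u_j(x)$. The same extra masters serve all $k$ relations if we take the maxima of their bounds $y_0$ and $F$. □

## 3 Lower Bounds for Computable Trees

We first construct an r.e. tree and afterwards make it computable. Strings in the construction are binary.

Let $L_i$ and $H_i$, for $i\in\omega$, be uniformly given probabilistic oracle machines. The machine $L_i$ has $i+2$ function oracles and produces a sequence of outputs. The machine $H_i$ has $i+3$ function oracles and outputs at most one program. An oracle may be a string or a partial function, in which case a query outside its domain diverges.

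Given oracles $g_0,\dots,g_{i-1}$, put
$$\alpha_i(\sigma,\nu,N)=\Pr[\text{for some }n\ge N\text{, output }n\text{ of }L_i(g_0,\dots,g_{i-1},\sigma,\nu)\text{ contradicts }\sigma],$$
$$\beta_i(\sigma,\rho,\tau)=\Pr[\text{the output of }H_i(g_0,\dots,g_{i-1},\sigma,\rho,\tau)\text{ contradicts }\sigma].$$

These quantities do not decrease when oracles are extended, and $\alpha_i$ does not increase with $N$. Their values on total functions are the suprema of their values on prefixes. If the oracles are strings or indexed partial computable functions, then the conditions $\alpha_i>q$ and $\beta_i>q$ are uniformly r.e. for rational $q$.

The first lemma says that a learner is rarely correct if its probability of error is already almost as high as it can be made.

**Lemma 3.1** *Let $f,u,v$ be binary sequences, $\rho\prec f$ and $\tau\prec u$.*

(a) *Suppose that $\alpha_i(f,u,N')>a-\delta$ for all $N'$. Suppose also that, for some $N$, we have $\alpha_i(\sigma,\nu,N)\le a$ for all strings $\sigma\succeq\rho$ and $\nu\succeq\tau$. Then $L_i(g_0,\dots,g_{i-1},f,u)$ **Bc**-learns $f$ with probability at most $\delta$.*

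(b) *Suppose that $\beta_i(f,u,v)>b-\delta$, and that $\beta_i(\sigma,u[t],v[t])\le b$ for all strings $\sigma\succeq\rho$ and all large $t$. Then $H_i(g_0,\dots,g_{i-1},f,u,v)$ outputs a program for $f$ with probability at most $\delta$.*

**Proof.** Let $\sigma_t$ be $f[t]$ followed by the bit $1-f(t)$. Every program for $f$ contradicts $\sigma_t$.

For (a), let $E$ be the event that infinitely many outputs contradict $f$, and let $Z$ be the event that $f$ is **Bc**-learned. These events are disjoint, and $\Pr(E)\ge a-\delta$. For each coin sequence in $E\cup Z$, some output with number at least $N$ either contradicts $f$ or computes $f$. This output uses finitely much of the oracles. Hence the coin sequence belongs to the event measured by $\alpha_i(\sigma_t,u[t],N)$ for almost all $t$. Fatou's Lemma gives $\Pr(E)+\Pr(Z)\le a$, so $\Pr(Z)\le\delta$.

For (b), let $E$ be the event that the output contradicts $f$, and $Z$ the event that it computes $f$. Repeat the argument with $\beta_i(\sigma_t,u[t],v[t])$. □

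**Theorem 3.2** *From the machines $L_i,H_i$ and a computable sequence of positive integers $d_i$, one can effectively find an r.e. binary tree $S$ with the following property. Its masters can be listed without repetition as $f_0,f_1,\dots$ so that, for all $i<j<j'$:*

(a) *$L_i(f_0,\dots,f_i,f_j)$ **Bc**-learns $f_i$ with probability at most $1/d_i$;*

(b) *$H_i(f_0,\dots,f_i,f_j,f_{j'})$ outputs a program for $f_i$ with probability at most $1/d_i$.*

**Proof.** Write $\delta_i=1/d_i$. A *context* of length $i$ is a list $C=(g_l,a_l,b_l)_{l<i}$, where $g_l$ is a partial computable function given by an index, and $a_l,b_l\in\{0,\delta_l,2\delta_l,\dots,1\}$. The quantities $\alpha_l,\beta_l$ for $l\le i$ refer to the oracles in the context.

A *split* of $\nu$ is a pair $(\rho,\tau)$ of incomparable extensions of $\nu$. It is *$C$-good* if
$$\beta_l(g_l,\rho,\tau)>b_l-\delta_l\qquad\text{for all }l<i.$$
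Goodness is r.e. and is preserved when $\rho$ and $\tau$ are extended.

We define two procedures, each of which enumerates a tree. To *insert* a string is to enumerate it with all its prefixes. To *copy* a call is to run it and insert whatever it enumerates. In both procedures, $i$ is the length of $C$.

**Construction.**

*Start$(C,\theta)$.* Insert $\theta$ and search for a $C$-good split $(\rho,\tau)$ of $\theta$. Then copy *Build*$(C,\rho,\tau,1,1)$ for as long as $\varphi_i(|\tau|)$ has not converged. If it converges, abandon this call, choose a bit $x\ne\varphi_i(|\tau|)$, and copy *Build*$(C,\rho,\tau x,1,1)$ forever.

*Build$(C,\rho,\tau,a,b)$.* Maintain a string $\sigma$, initially $\rho$, which is only ever extended. Let $g$ be the union of its values. By the Recursion Theorem, the call knows an index of $g$. Let $C^+$ be $C$ followed by $(g,a,b)$. The *successor* of the call is *Start*$(C^+,\tau)$. Repeat the following round forever.

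1. For $l=0,\dots,i-1$ in turn: insert $\sigma$, search for $\sigma'\succeq\sigma$ with $\alpha_l(g_l,\sigma',|\sigma|)>a_l-\delta_l$, and replace $\sigma$ by $\sigma'$. Afterwards append $0$ to $\sigma$ and insert $\sigma$.

2. Simulate one more step of an enumeration of the successor's tree that lists its nodes one at a time, without repetition. If this step lists a node $\nu\succeq\tau$, insert $\nu$. Otherwise end the round.

3. Search for $\sigma'\succeq\sigma$ and $\nu'\succeq\nu$ with $\alpha_i(\sigma',\nu',|\nu|)>a-\delta_i$. During the search, if $a>0$, copy the *substitute* *Build*$(C,\sigma,\nu,a-\delta_i,b)$. On success, abandon the substitute and replace $\sigma$ by $\sigma'$.

4. Search for $\sigma'\succeq\sigma$ and a $C$-good split $(\rho',\tau')$ of $\nu$ with $\beta_i(\sigma',\rho',\tau')>b-\delta_i$. During the search, if $b>0$, copy the substitute *Build*$(C,\sigma,\nu,a,b-\delta_i)$. On success, abandon the substitute and replace $\sigma$ by $\sigma'$.

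The tree $S$ is enumerated by *Start* on the empty context and the empty string.

**End of Construction.**

By induction on the depth of copying, every node enumerated by *Build*$(C,\rho,\tau,a,b)$ is comparable with $\rho$ or $\tau$. Hence every node enumerated by *Start*$(C,\theta)$ is comparable with $\theta$.

Let $C_0$ and $\tau_{-1}$ be empty. We define $f_i,\rho_i,\tau_i,a_i,b_i$ inductively. The context $C_{i+1}$ is $C_i$ followed by $(f_i,a_i,b_i)$, and $S_i$ denotes the tree of *Start*$(C_i,\tau_{i-1})$. Thus $S_0=S$. We establish the following properties.

- **(P1)** The pair $(\rho_i,\tau_i)$ is a $C_i$-good split of $\tau_{i-1}$. The function $f_i$ is total, computable and extends $\rho_i$. If $\varphi_i$ is total, it does not extend $\tau_i$.
- **(P2)** $S_{i+1}\subseteq S_i$ and $[S_i]=\{f_i\}\cup[S_{i+1}]$.
- **(P3)** Every $\nu\in S_{i+1}$ extending $\tau_i$ has a $C_{i+1}$-good split. It also has an extension $\nu'$ with $\alpha_i(f_i,\nu',|\nu|)>a_i-\delta_i$.
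- **(P4)** $\alpha_l(f_l,f_i,N)>a_l-\delta_l$ for all $l<i$ and all $N$.
- **(P5)** There is an $N$ such that $\alpha_i(\sigma,\nu,N)\le a_i$ for all $\sigma\succeq\rho_i$ and $\nu\succeq\tau_i$. Moreover, $\beta_i(\sigma,\rho',\tau')\le b_i$ for all $\sigma\succeq\rho_i$ and all $C_i$-good splits $(\rho',\tau')$ of $\tau_i$.

Assume that these hold below $i$.

*Finding the final call.* The search in *Start*$(C_i,\tau_{i-1})$ succeeds. For $i=0$ every split is good, and for $i>0$ we apply (P3) to $\tau_{i-1}\in S_i$. So this procedure eventually copies one call of *Build* forever. Call it *permanent*. A substitute that a permanent call never abandons is also called permanent.

The tree of a permanent call is contained in $S_i$, and hence in $S_{l+1}$ for every $l<i$. Its strings $\sigma$ and $\nu$ extend $\tau_{i-1}$. Consequently, the following searches of a permanent call succeed:

- those in step 1, by (P3) for $l$, since $\sigma$ has been inserted;
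- the one in step 3 when $a=0$, trivially;
- the one in step 4 when $b=0$, since the inserted node $\nu$ has a $C_i$-good split, by (P3) for $i-1$ or trivially if $i=0$.

A permanent call therefore either completes every round, or has a permanent substitute with a smaller value of $a+b$. So the chain of permanent calls ends in a *final* call *Build*$(C_i,\rho_i,\tau_i,a_i,b_i)$ that completes every round. Let $f_i$ be its function $g$, with the index used in that call. Its successor then enumerates $S_{i+1}$.

*Properties (P1), (P3) and (P4).* Passing to a substitute extends both members of the split, and $\sigma$ grows in each round. Together with the definition of *Start*, this gives (P1). The final call treats every node of $S_{i+1}$ extending $\tau_i$, so steps 3 and 4 give (P3). Step 1 gives (P4) for arbitrarily large $N$, and hence for all $N$.

*Property (P5).* The corresponding bounds hold for the first permanent call, where $a=b=1$. They are preserved when the split is extended. If $a$ is lowered along the chain, then a search in step 3 has failed forever, which is exactly the new bound on $\alpha_i$ with $N=|\nu|$. Likewise, a failed search in step 4 is exactly the new bound on $\beta_i$.

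*Property (P2).* The tree $S_i$ is the union of a finite tree and the tree of the final call. The latter consists of the prefixes of $f_i$, the tree $S_{i+1}$, and finite pieces left by abandoned substitutes. It remains to show that the pieces create no further branch.

Let $\xi$ be a string that is neither a prefix of $f_i$ nor a node of $S_{i+1}$. Consider a piece, made by a substitute with parameters $\sigma,\nu$, that contains an extension of $\xi$. Then $\xi$ is comparable with $\sigma$ or $\nu$. Since $\sigma\prec f_i$ and $\nu\in S_{i+1}$, it follows that $\sigma\prec\xi$ or $\nu\prec\xi$. But $\sigma$ grows in every round, and each $\nu$ is treated only once. So only finitely many pieces contain extensions of $\xi$, and no infinite branch of $S_i$ passes through $\xi$. Every sequence outside $\{f_i\}\cup[S_{i+1}]$ has such a prefix $\xi$. This proves (P2) and completes the induction.

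By (P2), each $f_i$ is on $S$, and any other branch extends every $\tau_i$. By (P1), such a branch is not computable. For $j>i$ we have $f_j\succ\tau_i$, whereas $f_i\succ\rho_i$. So the $f_i$ are distinct and are exactly the masters of $S$.

Statement (a) now follows from (P4), (P5) and Lemma 3.1(a).

For (b), the split $(\rho_j,\tau_j)$ is $C_j$-good, with $\rho_j\prec f_j$ and $\tau_j\prec f_{j'}$. Thus $\beta_i(f_i,f_j,f_{j'})>b_i-\delta_i$. For large $t$, the pair $(f_j[t],f_{j'}[t])$ is a $C_i$-good split of $\tau_i$. So (P5) and Lemma 3.1(b) apply. □

The next lemma combines two known codings: recording enumeration times [9], and replacing numbers by the exits of a tree without computable branches (compare [9, 12]). We read any number $s$ as an index of the r.e. tree consisting of the empty string and the prefixes of the binary strings in $W_s$.

**Lemma 3.3** *From an index $s$ of an r.e. binary tree $S$ one can compute a program $e(s)$ for a computable binary tree $T$, and an oracle machine $\Phi_s$ that maps the masters of $S$ bijectively onto those of $T$. A computable function $\psi$ converts every program for $\Phi_s(f)$ into a program for $f$.*

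**Proof.** Let $t(\sigma)$ be the stage at which $\sigma$ enters $S$. Code $\sigma\in S$ by the sequence of numbers $2t(\sigma[n+1])+\sigma(n)$, for $n<|\sigma|$. These codes form a computable tree $S'\subseteq\omega^*$.

Fix an infinite computable binary tree $K$ without computable branches. There are infinitely many minimal binary strings outside $K$. List them computably, without repetition, as $\eta_0,\eta_1,\dots$. Every binary string has a unique, computable decomposition $\eta_{x_1}\cdots\eta_{x_n}\kappa$ with $\kappa\in K$. Put the string into $T$ iff $x_1\dots x_n\in S'$. This defines a computable tree.

Let $\Phi_s$ apply the two codings in succession. It maps masters of $S$ to masters of $T$. Conversely, every tail of a computable binary sequence leaves $K$. So each master of $T$ has the form $\eta_{x_1}\eta_{x_2}\cdots$ for a computable branch $x_1x_2\dots$ of $S'$. Decomposing the sequence and taking the parities of the $x_n$ inverts $\Phi_s$, and also defines $\psi$. □

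**Theorem 3.4** *Let $M$ be a probabilistic learner for $m$ masters, and let $\varepsilon$ be a computable function with positive rational values. There is a program $e$ for a binary tree in TreeInf whose masters can be listed without repetition as $F_0,F_1,\dots$ so that the following hold for every $i$ and every $m$-tuple $\bar u$ of masters.*

(a) *If at most one $F_j$ with $j>i$ occurs in $\bar u$, then $M(e,\bar u)$ **Bc**-learns $F_i$ with probability at most $2^{-i-1}\varepsilon(e)$.*

(b) *If at most two distinct $F_j$ with $j>i$ occur in $\bar u$, then the first conjecture of $M(e,\bar u)$ is a program for $F_i$ with probability at most $2^{-i-1}\varepsilon(e)$.*

**Proof.** Given $s$, define $L_i$ as follows. For each of the $m$ input positions of $M$, it chooses one of its $i+2$ oracles uniformly and independently, and supplies the image of that oracle under $\Phi_s$. It runs $M$ on $e(s)$ and these inputs, and applies $\psi$ to the conjectures. Define $H_i$ in the same way, with $i+3$ oracles and only the first conjecture. Choose integers
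$$d_i\ge 2^{i+1}(i+3)^m/\varepsilon(e(s)).$$

Theorem 3.2 gives a tree $S$, effectively in $s$. By the Recursion Theorem, we may assume that $s$ is an index of this very tree. Put $e=e(s)$ and $F_i=\Phi_s(f_i)$.

In case (a), all entries of $\bar u$ lie in $\{F_0,\dots,F_i,F_j\}$ for some $j>i$. The machine $L_i(f_0,\dots,f_i,f_j)$ supplies exactly $\bar u$ with probability $(i+2)^{-m}$. Hence the probability in (a) is at most $(i+2)^m/d_i$. The same argument with $H_i$ bounds the probability in (b) by $(i+3)^m/d_i$. □

**Corollary 3.5** *For every $k\ge0$, the task $\mathbf{Copy}_k$ on TreeInf requires exactly $k+2$ masters in the limit and exactly $k+3$ without mind changes.*

*Moreover, let $\varepsilon>0$ be rational and let $c$ be a total computable function. For each probabilistic learner of either of the following kinds, there is a program $e$ for a binary tree in TreeInf on which its probability of success is at most $\varepsilon$, for every choice of masters:*

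1. *a **Bc**-learner for $k+1$ masters;*
2. *a learner for $k+2$ masters that is allowed $c(e)$ mind changes.*

**Proof.** The upper bounds are in Theorem 2.3. For a learner of the second kind, choose $r\in\{1,\dots,c(e)+1\}$ uniformly and use its $r$-th distinct conjecture as the first conjecture of a new learner. This loses at most a factor $c(e)+1$ in the probability of success. If $k\ge1$, also choose one of the $k$ output components uniformly. Apply Theorem 3.4 to the resulting learner, with the bound $\varepsilon/(\max(k,1)(c(e)+1))$.

For $k=0$ there are only one or two input masters. So (a) or (b), respectively, applies to every $i$, and we sum over $i$.

For $k\ge1$, success requires the first $k$ masters to be distinct. Let $F_i$ be the one with the largest index among them. Only the remaining one or two inputs can come later than $F_i$, so (a) or (b), respectively, applies to this $i$. □

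The lower bounds also hold for finite teams in which one member has to succeed, since a probabilistic learner can choose a member at random. Taking $k=1$, we see that *TreeInf* is a natural class on which two masters suffice for winning but not for copying one of them.

## 4 Computable Trees versus Arithmetical Games

By Theorem 2.3(b) with $k=1$, three masters suffice to win in the limit on any game with infinitely many masters, and four suffice without mind changes. Part (a) saves one master on $\Sigma_3$ games. For learning in the limit, this saving is lost at $\Pi_3$.

**Theorem 4.1** *For every probabilistic learner $M$ for two masters and every rational $\varepsilon>0$, there is a description $w$ of a $\Pi_3$ game $G\subseteq\{0,1\}^\omega$ with infinitely many masters such that, for all masters $u,v$, the probability that $M(w,u,v)$ **Bc**-learns some master of $G$ is at most $\varepsilon$.*

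**Proof.** We construct $G$ with oracle $\emptyset''$, uniformly in a parameter $w$.

Let $L_i$ run $M(w,\cdot,\cdot)$, choosing each input uniformly and independently from its $i+2$ oracles. Let $M'$ run $M(w,\cdot,\cdot)$ on its two oracles in random order. Put
$$\gamma_\theta(\sigma,\nu,N)=\Pr[\text{for some }n\ge N\text{, output }n\text{ of }M'(\sigma,\nu)\text{ contradicts }\theta].$$
Choose reciprocals of integers $\delta,\delta_i$, computably in $i$, with $\delta\le\varepsilon/4$ and $(i+2)^2\delta_i\le2^{-i-2}\varepsilon$.

The state of the construction consists of a string $\theta$, a number $r\in\{0,\delta,\dots,1\}$, a list $f_0,\dots,f_{i-1}$ of computable sequences, and a string $\tau_{i-1}\succeq\theta$. The list provides the oracles for the quantities $\alpha_l$, and $\tau_{-1}=\theta$. Initially $r=0$, and $\theta$ and the list are empty. We maintain the following invariant.

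> $(*)$ For every $N$, every split of $\theta$ has an extension $(\sigma,\nu)$ with $\gamma_\theta(\sigma,\nu,N)>r-\delta$.

**Construction.** At each stage, ask the following $\Sigma_2$ question. Are there an $N$ and a split $(\rho,\tau)$ of $\tau_{i-1}$ such that all its extensions $(\sigma,\nu)$ satisfy
$$\gamma_{\tau_{i-1}}(\sigma,\nu,N)\le r\ ?\tag{1}$$

If not, *restart*: replace $\theta$ by $\tau_{i-1}$, increase $r$ by $\delta$, and empty the list. The negative answer says that $(*)$ holds for the new state.

If so, fix such an $N$ and such a split. If $\varphi_i(|\tau|)$ converges, extend $\tau$ by a bit different from this value. Next find the least $a_i\in\{0,\delta_i,\dots,1\}$ for which there are an extension $(\rho_i,\tau_i)$ of the split and an $N_i$ with
$$\alpha_i(\sigma,\nu,N_i)\le a_i\quad\text{for all }\sigma\succeq\rho_i,\ \nu\succeq\tau_i,\tag{2}$$
and fix these objects. This takes finitely many $\Sigma_2$ questions. By minimality, for every $N'$, each extension of $(\rho_i,\tau_i)$ has a further extension $(\sigma,\nu)$ with $\alpha_i(\sigma,\nu,N')>a_i-\delta_i$.

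Append to the list a computable $f_i\succ\rho_i$ meeting these requirements:

- (i) for all $N'$ and $\nu\succeq\tau_i$, some $\nu'\succeq\nu$ satisfies $\alpha_i(f_i,\nu',N')>a_i-\delta_i$ and $\gamma_\theta(f_i,\nu',N')>r-\delta$;
- (ii) for all $N'$ and $l<i$, we have $\alpha_l(f_l,f_i,N')>a_l-\delta_l$ and $\gamma_\theta(f_l,f_i,N')>r-\delta$.

Each requirement asks for a prefix of $f_i$ in a uniformly r.e. set of strings that is dense above $\rho_i$. For (i), density follows from the minimality of $a_i$ and from $(*)$. For (ii), it follows from (i) for $l$, because $\rho_i\succeq\tau_l$. Meeting the requirements one after another thus gives a program for $f_i$.

**End of Construction.**

When $r=1$ the answer is always positive, so there are only finitely many restarts. From now on, $\theta$, $r$ and the $f_i$ refer to the run after the last restart.

Associate with each stage the closed set consisting of the functions in the current list and all binary sequences extending the current $\tau_{i-1}$. These sets decrease. Let $G$ be their intersection. Its elements are the distinct $f_i$ and the sequence $\bigcup_i\tau_i$, which is not computable.

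The strings $\xi$ that are prefixes of members of the set at stage $|\xi|$ form a $\emptyset''$-computable tree whose set of branches is $G$. By Post's Theorem, a $\Pi_3$ description of $G$ can be computed from $w$. By the Recursion Theorem, we may assume that $w$ itself describes $G$.

Let the input masters be $f_j$ and $f_{j'}$, in either order, with $j\le j'$.

*Case 1: the learned master is $f_i$, where $i\ge j$ or $j=j'$.* At most one input master is later than $f_i$. By (2), (ii) and Lemma 3.1(a), the learner **Bc**-learns $f_i$ with probability at most $(i+2)^2\delta_i$. The sum of these bounds is at most $\varepsilon/2$.

*Case 2: the learned master is $f_i$, where $i<j<j'$.* Consider $M'(f_j,f_{j'})$. Let $E$ be the event that infinitely many outputs contradict $\theta$. By (ii), $\Pr(E)\ge r-\delta$. Let $Z$ be the event that some $f_i$ with $i<j$ is **Bc**-learned. Since these functions extend $\theta$, the events $E$ and $Z$ are disjoint.

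In both events, infinitely many outputs contradict $\tau_{j-1}$. Indeed, $\theta\preceq\tau_{j-1}$, and no $f_i$ with $i<j$ extends $\tau_{j-1}$. Inequality (1), from the stage that defined $f_j$, now gives $\Pr(E)+\Pr(Z)\le r$. So $\Pr(Z)\le\delta$. For a fixed order of the inputs, the probability is at most $2\delta\le\varepsilon/2$.

The two cases together give the bound $\varepsilon$. □

For the last entry of the table we consider deterministic learners. The proof combines Theorem 3.2 with the standard derivation of the free set theorem from Ramsey's theorem (see [5]).

**Theorem 4.2** *For every deterministic learner $M$ for three masters and every constant $c$, there is an arithmetical game with infinitely many masters on which $M$ does not solve **Win** with at most $c$ mind changes, whichever masters are selected.*

**Proof.** Fix a parameter $w$. Say that a triple of functions *yields* $f$ if one of the first $c+1$ distinct conjectures of $M$, on $w$ and this triple, computes $f$.

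Let $H_i$ choose a triple from its oracles and one of these $c+1$ conjectures, all uniformly at random. Apply Theorem 3.2 with $d_i>(c+1)(i+3)^3$ and arbitrary $L_i$. A triple containing $f_i$ contains at most two later masters. Hence no triple of masters of $S$ yields one of its own entries.

List the masters of $S$ in the order of their least programs. This list is arithmetical, uniformly in $w$. Colour each four-element set of masters by the set of positions $t\in\{1,2,3,4\}$ such that its $t$-th member is yielded by some triple with entries among the other three. Ramsey's theorem gives an infinite homogeneous set $G$. For four-element sets and sixteen colours, the usual proof defines such a set by a fixed arithmetical formula in the colouring (compare [8]). So $G$ is arithmetical, uniformly in $w$, and by the diagonal lemma we may assume that $w$ describes $G$.

The colour of $G$ is empty. Otherwise, take a position $t$ in it and choose three members of $G$ that leave more than $27(c+1)$ members available for position $t$. All of these would be yielded by the 27 triples formed from the three chosen members, which is impossible.

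Now suppose that a triple from $G$ yields some $f\in G$. Then $f$ is not an entry of the triple. Enlarge the set of entries, if necessary, to three members of $G\setminus\{f\}$. Together with $f$, they form a set of nonempty colour, a contradiction. □

Programs for trees can be converted effectively into $\Sigma_3$ descriptions, and $\Pi_3$ descriptions into arithmetical ones. So Theorem 2.3, Corollary 3.5 and Theorems 4.1 and 4.2 establish all entries of the table.

## 5 Future Work

One entry of the table is not exact. We do not know whether three or four masters are needed to win $\Pi_3$ games without mind changes. The formula in Theorem 4.2 has a higher quantifier complexity.

Our probabilistic lower bounds concern private coins. It would be interesting to know whether a master can be saved when the teacher sees the learner's coin sequence before making the selection.

Finally, Corollary 3.5 gives one natural class that needs arbitrarily many masters as the number to be copied grows, and Theorem 4.1 gives a natural class of more general games that needs exactly three masters for winning. Neither answers the question of [3] about natural classes for the higher levels in its original setting, where the task is to win and the games are computable trees. By the two-master theorem, such classes must contain trees with only finitely many masters.

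## References

[1] J. Case, S. Jain, M. Ott, A. Sharma, and F. Stephan. Robust learning aided by context. *Journal of Computer and System Sciences*, 60:234–257, 2000.

[2] J. Case, S. Kaufmann, E. Kinber, and M. Kummer. Learning recursive functions from approximations. *Journal of Computer and System Sciences*, 55:183–196, 1997.

[3] J. Case, M. Ott, A. Sharma, and F. Stephan. Learning to win process-control games watching game-masters. *Information and Computation*, 174:1–19, 2002. Extended abstract in *ALT '98*, LNAI 1501, pages 31–45.

[4] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[5] P. Cholak, M. Giusto, J. Hirst, and C. Jockusch. Free sets and reverse mathematics. In *Reverse Mathematics 2001*, Lecture Notes in Logic 21, pages 104–119, 2005.

[6] R. V. Freivalds and R. Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15:179–185, 1979.

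[7] K. Higuchi and T. Kihara. Inside the Muchnik degrees I: Discontinuity, learnability, and constructivism. arXiv:1210.0697.

[8] C. G. Jockusch. Ramsey's theorem and recursion theory. *Journal of Symbolic Logic*, 37:268–280, 1972.

[9] C. G. Jockusch, A. Lewis, and J. B. Remmel. $\Pi^0_1$-classes and Rado's selection principle. *Journal of Symbolic Logic*, 56:684–693, 1991.

[10] M. Kummer and M. Ott. Learning branches and learning to win closed games. In *COLT '96*, pages 280–291. ACM, 1996.

[11] P. Odifreddi. *Classical Recursion Theory*. North-Holland, 1989.

[12] M. Ott and F. Stephan. Structural measures for games and process control in the branch learning model. In *EuroCOLT '97*, LNAI 1208, pages 94–108. Springer, 1997.

[13] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.
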